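# COMBINATORIAL DUAL BOUNDS WITH SUBLINEAR RATIO FOR THE LEAST COST INFLUENCE PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Least Cost Influence Problem asks for the cheapest incentives that spread a behavior to a prescribed fraction of an $n$-vertex network. De Melo, Vignatti, Miyazawa and Ota gave a linear-time dual bound for it, which can be arbitrarily far from the optimum. We give dual bounds with a worst-case guarantee for every fraction. The first takes linear time, is never weaker than theirs, and is within a factor $2n$ of the optimum. In polynomial time the factor drops to $O(n/\log n)$, and to $O(n(\log\log n/\log n)^{4/3})$ when the arc weights lie between 1 and a constant. For Target Set Selection with such weights, we obtain $O(n(\log\log n)^2/(\log n)^{3/2})$, improving on the folklore ratio $O(n/\log n)$. For polynomially bounded weights we prove a limit: unless NP has subexponential-time algorithms, there is a constant $C$ such that no polynomial-time bound is always within a factor $n/(\log n)^{C\log\log n}$.

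**Keywords:** dual bounds, social networks, target set selection, approximation algorithms.

## 1 INTRODUCTION

People often adopt a product or an opinion once enough of their acquaintances have done so. The threshold model of Granovetter (1978) describes this behavior, and Kempe et al. (2003) studied the choice of the first adopters as a discrete optimization problem.

Chen (2009) considered TARGET SET SELECTION (TSS), in which a given fraction of the network must be reached from as few initial adopters as possible. He ruled out the ratio $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms. Charikar et al. (2016) raised this to $n^{1/2-\varepsilon}$ under a conjecture on planted dense subgraphs. On the positive side, Feige & Kogan (2019) report that the folklore ratio $O(n/\log n)$ is the best known, even for graphs of bounded degree.

The LEAST COST INFLUENCE PROBLEM (LCIP) allows partial incentives. Cordasco et al. (2015) transferred Chen's hardness result to it, and Fischetti et al. (2018) and Günneç et al. (2020) developed exact methods. For unweighted undirected graphs and full adoption, Feige & Kogan (2019) obtained the ratio $O(n)$, with better ratios under majority thresholds.

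De Melo et al. (2023) proposed a combinatorial dual bound computed in linear time (their Theorems 1 and 2). For full adoption, it solves the problem on the graph of strongly connected components. For partial adoption, it returns the smallest threshold, and they leave open how to do better efficiently. Como et al. (2026) gave another bound for full adoption, based on the maximum weight of an acyclic subgraph. Both bounds can be arbitrarily far from the optimum on three vertices.

### 1.1 Contributions

We strengthen the theorems of de Melo et al. by bounding the ratio between the optimum and the dual bound. All our algorithms are deterministic and accept any adoption fraction. Each also returns a feasible solution that certifies its ratio.

| Problem | Arc weights | Time | Ratio | Theorem |
|---|---|---|---|---|
| LCIP | arbitrary | linear (word RAM) | $2n$ | 1, 2 |
| LCIP | arbitrary | polynomial | $O(n/\log n)$ | 3 |
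| LCIP | in $[1,W]$, $W$ fixed | polynomial | $O(n(\log\log n/\log n)^{4/3})$ | 4 |
| TSS | in $[1,W]$, $W$ fixed | polynomial | $O(n(\log\log n)^2/(\log n)^{3/2})$ | 4 |

The first bound dominates that of de Melo et al. and addresses their question on partial adoption. The first two rows use elementary arguments. The last two are our main algorithmic result. To our knowledge, they are the first ratios of order $o(n/\log n)$ for either problem on general unweighted graphs with arbitrary thresholds.

Theorem 5 limits further progress for polynomially bounded weights. Unless NP has subexponential-time algorithms, the factor that polynomial time can save over $n$ is at most $(\log n)^{O(\log\log n)}$.

Section 2 fixes the notation, and Section 3 treats arbitrary weights. Section 4 treats bounded weights. Section 5 proves the hardness result, and Section 6 closes with open questions.

## 2 PROBLEM DEFINITION

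Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ arcs, without loops or parallel arcs. Each arc $(j,i)$ has a weight $d_{ji}>0$ and each vertex has a threshold $t_i>0$. These are rationals with a common denominator. We write $N_i$ for the set of in-neighbors of $i$, and $\log$ for the binary logarithm.

Given incentives $\mathbf y\in\mathbb N_0^V$, all vertices start inactive. A vertex $i$ becomes permanently active once $y_i$ plus the weight of the arcs from its active in-neighbors reaches $t_i$.

**Problem 1 (LCIP and TSS).** *Given $G$, $\mathbf d$, $\mathbf t$ and $\alpha\in(0,1]$, find incentives that activate at least $\kappa=\lceil\alpha n\rceil$ vertices and minimize $\sum_i\chi(y_i)$. The price function is $\chi(y)=y$ for the LCIP and $\chi(y)=\min\{y,1\}$ for TSS.*

In TSS, a paid vertex may as well receive its whole threshold, and we then call it a *seed*. Both price functions are nondecreasing and subadditive, and satisfy $\chi(y)\le y$. We denote the optimum by $\mathrm{OPT}$. Note that $\mathrm{OPT}\ge1$.

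**Definition 1.** *An algorithm computes a dual bound with ratio $\beta$ if it always returns a number $l$ with $l\le\mathrm{OPT}\le\beta l$.*

For $A\subseteq V$ and $i\notin A$, the *residual* of $i$ is
$$r_i(A)=\max\Big\{0,\Big\lceil t_i-\sum_{j\in N_i\cap A}d_{ji}\Big\rceil\Big\}.$$
It does not increase when $A$ grows. The *cost after $A$* of a sequence $v_1,\dots,v_q$ of distinct vertices outside $A$ is
$$\sum_{j=1}^q\chi\big(r_{v_j}(A\cup\{v_1,\dots,v_{j-1}\})\big).$$
The following reformulation is standard; see Como et al. (2026) for $\alpha=1$.

**Lemma 1.** *$\mathrm{OPT}$ is the least cost after $\emptyset$ of a sequence of $\kappa$ vertices.*

*Proof.* Paying each vertex of a sequence its residual activates the whole sequence, by induction. Conversely, given a feasible $\mathbf y$, list the first $\kappa$ vertices in order of activation. The residual of each is at most its incentive. □

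We call a minimizing sequence *optimal*.

## 3 LOWER BOUND ALGORITHM

De Melo et al. use the fact that the first active vertex is paid in full. The same reasoning applies to the first active vertex outside any set that is too small to meet the target.

**Lemma 2.** *If $|A|<\kappa$, then $\mathrm{OPT}\ge\min_{i\notin A}\chi(r_i(A))$.*

*Proof.* Let $i$ be the first vertex of an optimal sequence that lies outside $A$. Its predecessors belong to $A$, so its price in that sequence is at least $\chi(r_i(A))$. □

For the rest of this section we consider the LCIP. As an example, take $\alpha=1$, an integer $T\ge1$, and vertices $a,b,c$ with thresholds $1,T+1,T+1$. Join $a$ and $b$ in both directions with weight 1, and join $b$ and $c$ in both directions with weight $2T+1$. The optimum is $T+1$. The bounds of de Melo et al. and Como et al. both equal 1, whereas Lemma 2 with $A=\{a\}$ gives $T$.

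Algorithm 1 finds a good set $A$ by a bucketed greedy process, in the manner of the smallest-last ordering of Matula & Beck (1983).

**Algorithm 1: Bottleneck Lower Bound**

1. Set $A\leftarrow\emptyset$, $\mathbf y\leftarrow\mathbf 0$, $l\leftarrow0$ and $\mathit{cap}\leftarrow0$.
2. While $|A|<\kappa$:
   - If $r_i(A)>\mathit{cap}$ for all $i\notin A$, set $l\leftarrow\min_{i\notin A}r_i(A)$ and $\mathit{cap}\leftarrow2^{\lceil\log l\rceil}$.
   - Choose $i\notin A$ with $r_i(A)\le\mathit{cap}$, set $y_i\leftarrow r_i(A)$, and add $i$ to $A$.
3. Return $l$ and $\mathbf y$.

Linear running times refer to a word RAM in which each number fits in a word.

**Theorem 1.** *Algorithm 1 takes $O(n+m)$ time. The vector $\mathbf y$ is feasible, and*
$$\min_i t_i\le l\le\mathrm{OPT}\le\sum_i y_i\le2\kappa l.$$

*Proof.* The first iteration sets $l=\min_i\lceil t_i\rceil$, and later updates increase $l$. Every value of $l$ is a lower bound by Lemma 2. The algorithm activates $\kappa$ vertices and pays each at most $\mathit{cap}\le2l$.

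For the running time, keep the inactive vertices of residual at most $\mathit{cap}$ in a ready list. Keep every other inactive vertex $i$ in a doubly linked bucket indexed by $\lceil\log r_i(A)\rceil$, and mark the nonempty buckets in one word. Bucket indices and the lowest marked bucket can be found in constant time (Fredman & Willard, 1993). When the ready list is empty, scan the lowest nonempty bucket to find $l$, and move its vertices to the list. Each vertex is scanned at most once, and each arc causes at most one update. □

### 3.1 The case of $\alpha=1$

For each strongly connected component $C$, consider the full-adoption instance on $G[C]$ with thresholds
$$t'_i=t_i-\sum_{j\in N_i\setminus C}d_{ji}.$$
These thresholds may be nonpositive. This does not affect Lemmas 1 and 2 or the conclusions of Theorem 1, although $l$ may now remain zero. Let $l_C$ be the output of Algorithm 1 on this instance.

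**Theorem 2.** *For $\alpha=1$, the sum $\sum_Cl_C$ is a dual bound with ratio $2\max_C|C|$, computable in $O(n+m)$ time. It is at least the bound of de Melo et al.*

*Proof.* Restricting a sequence for $G$ to $C$ gives a sequence for the component instance with no larger payments. Conversely, concatenating sequences for the components in topological order preserves every payment. Thus $\mathrm{OPT}$ is the sum of the component optima. The components can be found in linear time, so Theorem 1 gives the ratio and the running time.

The bound of de Melo et al. is $\sum_C\max\{0,\min_{i\in C}t_i-D_C\}$, where $D_C$ is the total weight entering $C$. Each term is at most $\max\{0,\min_{i\in C}t'_i\}\le l_C$. □

### 3.2 Trading time for a smaller ratio

We next adapt the partition argument behind $O(n/\log n)$ approximations (see Halldórsson, 2000) to incentives of different sizes.

**Theorem 3.** *For every $\alpha$ and every integer $1\le g\le n$, a dual bound for the LCIP with ratio $2\lceil n/g\rceil$ can be computed in time $O(4^g(n+m)\log(2n\lceil t_{\max}\rceil))$. In particular, polynomial time suffices for the ratio $O(n/\log n)$.*

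*Proof.* Split $V$ into groups $V_1,\dots,V_g$ of at most $\lceil n/g\rceil$ vertices. Consider an integer $B$ and positive integers $a_1,\dots,a_g$ with sum $2g-1$, and offer $\lfloor Ba_j/g\rfloor$ to each vertex of $V_j$. Let $l$ be the least $B$ for which some such offer is feasible. That offer costs at most $2\lceil n/g\rceil l$.

To see that $l\le\mathrm{OPT}$, let $B=\mathrm{OPT}$ and let $B_j$ be the amount that an optimal solution spends on $V_j$. The integers $a_j=\max\{1,\lceil gB_j/B\rceil\}$ have sum less than $2g$. Increase one of them until the sum is $2g-1$. The resulting offer dominates the optimal solution, so it is feasible.

There are $\binom{2g-2}{g-1}\le4^g$ choices of the $a_j$, and each offer is checked in linear time. Binary search over $B\le n\lceil t_{\max}\rceil$ finds $l$. □

## 4 THE CASE OF BOUNDED WEIGHTS

In this section, $1\le d_{ij}\le W$ for a fixed integer $W$, on which hidden constants may depend. Thresholds and degrees are arbitrary. We treat the LCIP and TSS together, and assume that $n$ is large.

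The idea is as follows. We first activate every small connected set that is cheap for its size. When none remains, a substantial part of the optimal payments must lie in a ball of small radius. Guessing such a ball is much cheaper than guessing its paid vertices one at a time.

Put $L=\lfloor\log n/\log\log n\rfloor$ and $\varepsilon=L/(4g)$, with the following parameters.

| | $g$ | $\rho$ |
|---|---|---|
| LCIP | $\lfloor L^{4/3}\rfloor$ | $\lceil12\sqrt{Wg}\rceil$ |
| TSS | $\lfloor L^{3/2}/\sqrt{\log L}\rfloor$ | $\lceil2(1+\ln(2g))/\varepsilon\rceil$ |

In both cases,
$$g\rho=O(L^2)\qquad\text{and}\qquad\rho\sqrt{g/L}=o(L).\tag{1}$$

Given an integer $k$, we want a solution of cost $O(kn/g)$ whenever $\mathrm{OPT}\le k$. The difficult range is $L\le k\le g^2$, which we assume until Theorem 4. Define
$$\delta=k/g,\qquad K=k+2gW,\qquad\Delta=K^2g\lceil\log n\rceil.$$
Then $\varepsilon\le\delta/4$ and $\Delta=(\log n)^{O(1)}$. In particular, $\Delta^{O(L)}=n^{O(1)}$.

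### 4.1 Reduction rules

We maintain a set $R$ of vertices that the final solution will activate. A vertex $i\notin R$ is a *candidate* if $\chi(r_i(R))\le K$. An arc $(i,j)$ between candidates is *live* if $r_j(R)\le K$. Let $H$ be the graph of candidates and live arcs. Connectivity, distances and balls in $H$ and its subgraphs ignore directions.

We always apply the first available rule in the following list.

- **Rule 1.** If a vertex outside $R$ has residual zero, add it to $R$.
- **Rule 2.** If a vertex has at least $\Delta$ incoming live arcs, record $\Delta$ of their tails and add the vertex to $R$ without payment.
- **Rule 3.** If a vertex has at least $\Delta$ outgoing live arcs, pay its residual and add it to $R$.
- **Rule 4.** If a nonempty connected set $F$ in $H$ has $|F|\le L$, and some ordering of $F$ costs at most $\delta|F|$ after $R$, make those payments and add $F$ to $R$.

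The vertices added by Rule 2 are paid for collectively at the end.

**Lemma 3.** *Suppose that $R$ is built from $\emptyset$ by these rules and by additional steps that pay a vertex its residual and add it. In polynomial time we can find incentives that activate all of $R$, at a cost of $O(kn/g)$ plus the cost of the additional steps.*

*Proof.* Rule 4 costs at most $\delta n=kn/g$ in total. Each use of Rule 3 decreases at least $\Delta$ residuals that lie in $\{1,\dots,K\}$, because weights are at least 1. This happens at most $K$ times to each vertex. Hence Rule 3 is used at most $nK/\Delta$ times and costs at most $nK^2/\Delta\le n/g$.

Split each set recorded by Rule 2 into $K$ parts of size $\Delta/K$. There are at most $nK$ parts. In any collection of parts, some vertex belongs to at least a $\Delta/(Kn)$ fraction of them. The greedy algorithm therefore finds a set $Q$ of $O((nK/\Delta)\log n)$ vertices that meets every part. Give each vertex of $Q$ an extra incentive $K$ in the LCIP, or make it a seed in TSS. This costs at most $K|Q|=O(n/g)$.

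We show by induction that every vertex added to $R$ eventually becomes active. Only Rule 2 needs an argument. Suppose that it adds $j$ to the current set $R$. At least $K$ of the recorded tails belong to $Q$. They are candidates, so their extra incentives activate them once $R$ is active. They lie outside $R$ and send $j$ a total weight of at least $K\ge r_j(R)$. □

### 4.2 Branching rule

When Rules 1–3 are unavailable, every vertex of $H$ has fewer than $2\Delta$ neighbors. A ball of radius $h$ then has at most $(2\Delta)^h$ vertices. For each $h\ge1$, fix a partition of $V$ into at most $\Delta^{4h}$ classes, each of size at most $\lceil n/\Delta^{4h}\rceil$.

**Algorithm 2: Branching on Balls**

1. Set $R\leftarrow\emptyset$.
2. While $|R|<\kappa-2g$:
   - Apply the first available rule, if there is one.
   - Otherwise, branch over all radii $h\ge1$ and all classes for that radius. Pay the residual of every candidate within distance $h$ of the class in $H$, and add these candidates to $R$. Allow only branches along which the chosen radii sum to at most $8g\rho/L$.
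3. While $|R|<\kappa$, pay and add a vertex of minimum residual.
4. Apply Lemma 3 to every completed branch. Return the cheapest solution, if there is one.

By (1), the radii on a branch sum to $O(L)$. There are therefore $2^{O(L)}\Delta^{O(L)}=n^{O(1)}$ branches. Rule 4 examines at most $n(2\Delta)^{2L}$ connected sets, each in at most $L!$ orders. Thus Algorithm 2 takes polynomial time.

It remains to find a good branch. Let $\deg(X,i)$ count the live arcs from $X$ to $i$. For sets of candidates $F\subseteq Z$, put
$$\partial_Z(F)=\sum_{i\in F}\chi\big(W\deg(Z\setminus F,i)\big).$$
Call $Z$ *thin* if every ball of radius $\rho$ in $H[Z]$ has at most $L$ vertices. Subsets of thin sets are thin. The next lemma uses ball growing (Awerbuch, 1985) and the random partition of Calinescu et al. (2005).

**Lemma 4.** *Let $Z$ be a set of at most $2g$ candidates.*

*(a) If $Z$ is thin, it has a partition into connected sets $F$ with $|F|\le L$ and $\sum_F\partial_Z(F)\le\varepsilon|Z|$.*

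*(b) If $Z$ is not thin, then $H[Z]$ has a ball $B$ of some radius $h\ge1$ with*
$$|B|>L,\qquad\partial_Z(B)\le\varepsilon|B|,\qquad h\le2\rho\sqrt{|B|/L}.$$

*Proof.* Splitting a part into connected components does not change the sum in (a), so we may ignore connectivity. For a given center, let $b_h$ be the size of the ball of radius $h$. Put $b_{-1}=0$ and $a_h=b_h-b_{h-1}$.

*The LCIP.* At most $2a_ha_{h+1}$ arcs join the ball of radius $h$ to its complement, counting both directions. Call $h$ *good* if $2Wa_ha_{h+1}\le\varepsilon b_h$, and *bad* otherwise. Put $\eta=\sqrt{\varepsilon/(2W)}\le1$. If $h$ is bad, then
$$b_{h+1}-b_{h-1}=a_h+a_{h+1}\ge2\sqrt{a_ha_{h+1}}>2\eta\sqrt{b_h}.$$
Since $b_h\ge\max\{1,b_{h-1}\}$, this gives $\sqrt{b_{h+1}}\ge\sqrt{b_{h-1}}+\eta/2$. Consequently, if the $u$ radii $h-u,\dots,h-1$ are all bad, then $\sqrt{b_h}\ge\eta u/4$. Hence
$$u\le4\sqrt{8Wg}\,\sqrt{b_h/L}<\rho\sqrt{b_h/L}.\tag{2}$$

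If $Z$ is thin, (2) shows that every center has a good radius below $\rho$. Remove the corresponding ball and repeat in the remaining graph. Charge each arc between two parts to the part removed first. A part $F$ is charged at most $\varepsilon|F|/W$ arcs, which proves (a).

For (b), choose a center with $b_\rho>L$ and let $h\ge\rho$ be the first good radius. It exists because $a_{h+1}$ is eventually zero. By (2), $h\le\rho+\rho\sqrt{b_h/L}\le2\rho\sqrt{b_h/L}$.

*TSS.* Here $\partial_Z(F)$ is at most the number of vertices of $F$ with a neighbor in $Z\setminus F$.

For (a), choose $h$ uniformly from $\{1,\dots,\rho\}$ and, independently, a uniformly random order of $Z$. Assign each vertex to the first vertex in this order that is within distance $h$ of it. Every part has at most $L$ vertices.

Fix $v$, and list $Z$ as $c_1,c_2,\dots$ by nondecreasing distance from $v$. Among the vertices within distance $h+1$ of $v$, let $c_j$ be the first in the random order. If its distance from $v$ is at most $h-1$, then $v$ and all its neighbors are assigned to $c_j$. Otherwise, $h$ takes one of two values determined by $j$, and $c_j$ precedes $c_1,\dots,c_{j-1}$. So $v$ is separated from a neighbor with probability at most
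$$\sum_{j\le2g}\frac{2}{\rho j}\le\varepsilon.$$
Some outcome therefore satisfies (a).

For (b), choose a center with $b_\rho>L$. If $a_h>\varepsilon b_h$ for all $\rho<h\le2\rho$, then $b_\rho\le(1-\varepsilon)^\rho\,2g<1$, which is impossible. Hence some ball $B$ with radius $h$ in this range has $\partial_Z(B)\le a_h\le\varepsilon|B|$. □

Fix an optimal sequence $\pi$. Let $p_i$ be the price paid for $i$ in $\pi$, with $p_i=0$ outside $\pi$. Write $p(X)=\sum_{i\in X}p_i$.

**Lemma 5.** *Suppose that $\mathrm{OPT}\le k$, that $|R|<\kappa-2g$, and that no rule is available. Then $H$ has a ball $B$ of radius $h$, with $1\le h\le2\rho\sqrt{2g/L}$, such that*
$$p(B)\ge\frac{kLh}{8g\rho}.$$

*Proof.* For $q\le2g$, let $P_q$ consist of the first $q$ vertices of $\pi$ outside $R$. All predecessors of a vertex $i\in P_q$ lie in $R\cup P_q$. So $r_i(R)$ exceeds the residual of $i$ in $\pi$ by at most $2gW$. It follows that $i$ is a candidate. Moreover, $r_i(R)\le K$, except possibly in TSS when $p_i=1$.

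Let $P=P_q$ and $F\subseteq P$. Ordered as in $\pi$, the set $F$ has cost after $R$ at most
$$p(F)+\partial_P(F).\tag{3}$$
Indeed, the predecessors that a vertex $i\in F$ is missing all lie in $P\setminus F$. If $r_i(R)\le K$, their arcs to $i$ are live, and each missing arc raises the residual by at most $W$. In the exceptional case, the price of $i$ is at most $1=p_i$.

Now suppose that $P$ is thin, and let $Z\subseteq P$. Partition $Z$ by Lemma 4(a). Since Rule 4 is unavailable, (3) exceeds $\delta|F|$ for every part $F$. Subadditivity of $\chi$ gives
$$\sum_F\partial_P(F)\le\partial_P(Z)+\sum_F\partial_Z(F)\le\partial_P(Z)+\tfrac14\delta|Z|.$$
Summing over the parts, we obtain
$$p(Z)+\partial_P(Z)\ge\tfrac34\delta|Z|.\tag{4}$$

The set $P_1$ is thin. The set $P_{2g}$ is not, since otherwise (4) with $Z=P=P_{2g}$ would give $k\ge3k/2$. Choose the least $q$ for which $P_q$ is not thin, and put $P=P_{q-1}$.

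Lemma 4(b) gives a ball $B'$ of radius $h$ in $H[P_q]$. Let $Z=B'\cap P$. Then $|Z|\ge|B'|-1$ and $\partial_P(Z)\le\partial_{P_q}(B')\le\delta|B'|/4$. As $|B'|>L\ge3$, inequality (4) yields
$$p(B')\ge\tfrac34\delta(|B'|-1)-\tfrac14\delta|B'|\ge\tfrac14\delta|B'|.$$
Finally, $|B'|/L\ge\sqrt{|B'|/L}\ge h/(2\rho)$ and $|B'|\le2g$. The ball of $H$ with the same center and radius contains $B'$, and so has the required properties. □

**Theorem 4.** *Fix $W$. For arc weights in $[1,W]$, arbitrary thresholds and any $\alpha$, a dual bound and a feasible solution can be computed in deterministic polynomial time whose values differ by a factor of at most*
$$O\!\left(n\Big(\frac{\log\log n}{\log n}\Big)^{4/3}\right)\ \text{for the LCIP},\qquad O\!\left(\frac{n(\log\log n)^2}{(\log n)^{3/2}}\right)\ \text{for TSS}.$$

*Proof.* Both expressions are $O(n/g)$. We first give, for every $k\ge1$, a polynomial-time procedure that finds a solution of cost $O(kn/g)$ whenever $\mathrm{OPT}\le k$.

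*Case $L\le k\le g^2$.* Run Algorithm 2. At every branching, follow the radius given by Lemma 5 and the class containing the center of its ball. This decreases $p(V\setminus R)$ by at least $kLh/(8g\rho)$. Since $p(V)\le k$, the chosen radii sum to at most $8g\rho/L$. The branch is therefore allowed and is completed.

By (1), each chosen radius is $o(L)$. So each branching costs at most
$$K(2\Delta)^h\Big(\frac{n}{\Delta^{4h}}+1\Big)\le\frac n\Delta+n^{o(1)}.$$
There are $O(L)$ branchings, with total cost $O(n/g)$. Step 3 costs at most $2gk$ by Lemma 2. Lemma 3 now gives a solution of cost $O(kn/g)$.

*Case $k<L$.* Split $V$ into $Lg$ classes of size at most $\lceil n/(Lg)\rceil$. For every union of $L$ classes, offer $k$ to each of its vertices in the LCIP, or make them all seeds in TSS. There are at most $(Lg)^L=n^{O(1)}$ offers, each of cost $O(kn/g)$. An optimal solution pays fewer than $L$ vertices, so one of the offers is feasible.

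*Case $k>g^2$.* Repeatedly pay and add to $R$ a vertex of minimum residual. While $|R|\le\kappa-g$, one of the first $g$ vertices of $\pi$ outside $R$ has $p_i\le k/g$. Its current price is at most $k/g+gW\le(W+1)k/g$. Each of the at most $g$ remaining steps costs at most $k$, by Lemma 2. The total is $O(kn/g)$.

Let $c_W$ be a constant such that $c_Wkn/g$ bounds the cost in all three cases. Try $k=1,2,4,\dots$, and stop when a solution of at most this cost is found. This happens by the first $k\ge\mathrm{OPT}$. If $k>1$, the preceding failure proves $\mathrm{OPT}>k/2$. If $k=1$, the same inequality holds because $\mathrm{OPT}\ge1$. Return $l=k/2$ and the solution. □

**Corollary 1.** *If all weights are at least 1 and all thresholds are at most a fixed integer $\tau$, the TSS ratio of Theorem 4 also holds for the LCIP.*

*Proof.* Capping the weights at $\tau$ changes no residual. The LCIP cost of any sequence lies between its TSS cost and $\tau$ times that cost. □

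## 5 HARDNESS OF COMPUTING BETTER BOUNDS

We now allow large weights and reduce from 3-SAT. The reduction passes through the minimum monotone satisfying assignment problem (Alekhnovich et al., 2001; see Chlamtáč et al., 2023, for its approximability).

A *monotone circuit* has inputs, AND gates with at least one incoming wire, and OR gates with any number of incoming wires. An OR gate without incoming wires has value 0. The circuit *accepts* a set $S$ of inputs if it outputs 1 when exactly those inputs are 1.

The construction borrows three ideas. Umans (1999) used dispersers to obtain a polynomial gap for circuits that compute monotone functions but may contain negations. Marx (2013) created gaps in monotone circuits by taking a conjunction over a family of hash functions; see also Guruswami et al. (2026). Building a short list of strings one bit at a time is familiar from list decoding (Goldreich & Levin, 1989).

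We use the following case of Theorem 1.5 of Guruswami et al. (2009). For integers $1\le b\le\nu/2$, there is a function
$$\mathrm{Ext}:\{0,1\}^\nu\times\{1,\dots,D\}\to\{0,1\}^b,\qquad D=\nu^{O(1)},$$
computable in time $\nu^{O(1)}$, with this property. If $x$ is uniform on a set of at least $2^{2b}$ strings, and $\sigma$ is uniform and independent of $x$, then $\mathrm{Ext}(x,\sigma)$ is within total variation distance $1/4$ of uniform.

Write $M=2^b$ and $\Gamma(x)=\{\mathrm{Ext}(x,\sigma):1\le\sigma\le D\}$. For every $S\subseteq\{0,1\}^b$,
$$|S|\le M/2\quad\Longrightarrow\quad|\{x:\Gamma(x)\subseteq S\}|<M^2.\tag{5}$$
Otherwise, these strings would give an output distribution supported on $S$, at distance at least $1/2$ from uniform.

Throughout, $\varphi$ is a 3-CNF formula with $\nu$ variables and at most $\nu$ clauses. Any formula can be put in this form by adding unused variables.

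**Lemma 6.** *There is an absolute constant $c$ with the following property. Given $\varphi$ and $1\le b\le\nu/2$, one can build, in time polynomial in $\nu$ and $M=2^b$, a monotone circuit with $M$ inputs and at most $\nu^cM^9$ gates such that:*

*(a) if $\varphi$ is satisfiable, the circuit accepts a set of size at most $\nu^c$;*

*(b) otherwise, it rejects every set of size at most $M/2$.*

*Proof.* The inputs are $s_a$, for $a\in\{0,1\}^b$. Every monotone circuit rejects the empty set, so we may use the OR of all inputs as the constant 1.

Encode $x\in\{0,1\}^\nu$ as $\hat x=(x_1,\neg x_1,\dots,x_\nu,\neg x_\nu)$. By De Morgan's laws, a Boolean circuit $f$ has a monotone version $f^+$ of proportional size with $f^+(\hat x)=f(x)$. It outputs 0 when all $2\nu$ of its inputs are 0. Let $f_{\sigma,a}$ be a circuit of size $\nu^{O(1)}$ that tests whether $\mathrm{Ext}(x,\sigma)=a$.

Choose a prime $q$ with $2\nu^2M^4<q\le4\nu^2M^4$. For $z\in\mathbb F_q$, define $h_z(x)=\sum_{j=1}^\nu x_jz^j$.

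For each $z$, we build separate registers $U_{i,u}$ of $2\nu$ gates, where $0\le i\le\nu$ and $u\in\mathbb F_q$. The register $U_{0,0}$ holds the encoding of $0^\nu$. The other registers $U_{0,u}$ are *blank*, meaning that all their gates are 0. For $i\ge1$, set
$$U'_{i,u}=U_{i-1,u}\vee\mathrm{swap}_i(U_{i-1,u-z^i}),$$
$$\theta_{i,u}=\bigwedge_\sigma\bigvee_a\big(f^+_{\sigma,a}(U'_{i,u})\wedge s_a\big),\qquad U_{i,u}=U'_{i,u}\wedge\theta_{i,u}.$$
Operations on registers are coordinatewise, and $\mathrm{swap}_i$ exchanges the two wires that encode bit $i$. The output is
$$\bigwedge_z\bigvee_u\varphi^+(U_{\nu,u}).$$
The number of gates is $\nu^{O(1)}q^2M=\nu^{O(1)}M^9$.

For (a), let $x$ satisfy $\varphi$, and put $x^{(i)}=(x_1,\dots,x_i,0,\dots,0)$. Take $S=\bigcup_{i=1}^\nu\Gamma(x^{(i)})$, which has at most $\nu D$ elements. By induction and monotonicity, for every $z$ the register $U_{i,h_z(x^{(i)})}$ is coordinatewise at least the encoding of $x^{(i)}$. Hence the output is 1.

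For (b), let $0<|S|\le M/2$. Define $X_0=\{0^\nu\}$. Let $X'_i$ contain the strings of $X_{i-1}$ and their copies with bit $i$ set to 1. Put $X_i=\{x\in X'_i:\Gamma(x)\subseteq S\}$. These sets do not depend on $z$, and (5) gives $|X'_i|\le2M^2$.

Two distinct strings have the same value of $h_z$ for at most $\nu$ choices of $z$. Since $\nu^2\binom{2M^2}{2}<q$, some $z$ makes $h_z$ injective on every $X'_i$. Fix this $z$.

We claim that $U_{i,u}=\hat x$ if some $x\in X_i$ has $h_z(x)=u$, and that $U_{i,u}$ is blank otherwise. This holds for $i=0$. If it holds for $i-1$, then $U'_{i,u}$ is the OR of the encodings of the strings in $X'_i$ with hash value $u$. There is at most one such string $x$. If it exists, $\theta_{i,u}$ tests exactly whether $\Gamma(x)\subseteq S$. If it does not, the register is blank. This proves the claim.

Since $\varphi$ is unsatisfiable, $\varphi^+(U_{\nu,u})=0$ for every $u$. The output is therefore 0. □

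This circuit has far more gates than inputs. Substituting a circuit into itself is a standard way to amplify a gap. We use layers of rapidly increasing size, so that the gates of each new layer are few compared with the inputs below it.

**Lemma 7.** *Given $\varphi$ and an integer $2\le\mu\le\nu/2$, one can build, in time polynomial in $\nu$ and $2^\mu$, a monotone circuit with $2^\mu$ inputs and at most $256\lambda\nu^c2^\mu$ gates, for some $\lambda\le8\log\mu$. If $\varphi$ is satisfiable, it accepts a set of size at most $\nu^{c\lambda}$. Otherwise, every accepted set has size at least $2^{\mu-\lambda}$.*

*Proof.* Let $\mathcal C_0$ consist of a single input, and put $\mu_0=0$. Suppose that $\mathcal C_j$ has $2^{\mu_j}$ inputs, with $\mu_j<\mu$. Set
$$b_j=\min\{\lfloor\mu_j/8\rfloor+1,\ \mu-\mu_j\}.$$
Obtain $\mathcal C_{j+1}$ from the circuit of Lemma 6 for $b_j$ by replacing each input with a disjoint copy of $\mathcal C_j$.

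Then $\mu_1=1$ and $\mu_{j+1}=\mu_j+b_j\ge\min\{\mu,9\mu_j/8\}$. So we reach $\mu$ after $\lambda\le2+6\log\mu\le8\log\mu$ steps.

Let $n_j$ be the number of gates of $\mathcal C_j$. Since $8b_j\le\mu_j+8$,
$$\frac{n_{j+1}}{2^{\mu_{j+1}}}\le\frac{n_j}{2^{\mu_j}}+\nu^c2^{8b_j-\mu_j}\le\frac{n_j}{2^{\mu_j}}+256\nu^c.$$
This proves the size bound.

The copies have disjoint inputs, so the minimum sizes of accepted sets multiply. Each step contributes a factor of at most $\nu^c$ if $\varphi$ is satisfiable, and at least $2^{b_j-1}$ otherwise. □

**Theorem 5.** *There is an absolute constant $C$ such that the following holds for all fixed rationals $\alpha\in(0,1]$ and $\gamma\in(0,1/2]$. Suppose that a polynomial-time algorithm computes, for large $n$, a dual bound or an approximate solution for the LCIP with ratio*
$$\frac{n}{(\log n)^{(C/\gamma)\log\log n}}.$$
*Then 3-SAT can be solved in time $2^{O(\nu^\gamma)}$. This holds even if all arcs have the same integer weight, at most $n$. For $\alpha<1$, the graph may also be required to be acyclic.*

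*Proof.* Apply Lemma 7 with $\mu=\lceil\nu^\gamma\rceil$, and put $N=2^\mu$. Turn the circuit into a graph, with $n_0$ vertices, by giving every wire weight $N$. Inputs have threshold 1, and OR gates have threshold $N$. An AND gate with $f$ incoming wires has threshold $fN$.

If $\alpha<1$, add $\lceil n_0/\min\{\alpha,1-\alpha\}\rceil$ leaves. Each has threshold $N$ and one arc of weight $N$ from the output. There are at least $\kappa$ leaves, and $\kappa>n_0$. If $\alpha=1$, add instead an arc of weight $N$ from the output to every vertex without incoming arcs. In both cases, activating the output activates at least $\kappa$ vertices.

If $\varphi$ is satisfiable, paying 1 to each input of a small accepted set gives $\mathrm{OPT}\le\nu^{c\lambda}$.

Conversely, consider a feasible solution of cost less than $N$. It must activate the output, since it cannot pay for a leaf outright. Its incentives are also too small to replace any arc entering a gate. Up to the activation of the output, every active gate is therefore true on the set of paid inputs. That set is accepted. Hence $\mathrm{OPT}\ge2^{\mu-\lambda}$ if $\varphi$ is unsatisfiable.

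We have $2^\mu\le n=O(\lambda\nu^c2^\mu)$. For large $\nu$, the gap between the two cases satisfies
$$\frac{2^{\mu-\lambda}}{\nu^{c\lambda}}>\frac{n}{\nu^{(2c+1)\lambda}}.$$
Moreover, $\lambda\le8\log\log n$ and $\log\nu\le(\log\log n)/\gamma$. With $C=8(2c+1)$, the gap exceeds the assumed ratio. The algorithm thus decides satisfiability, in total time $n^{O(1)}=2^{O(\nu^\gamma)}$. □

Theorem 5 gives the limit stated in the introduction unless 3-SAT can be solved in time $2^{O(\nu^\gamma)}$ for *every* $\gamma>0$. This is what we mean by subexponential-time algorithms for NP. The Exponential Time Hypothesis, whose refutation was announced in 2026 (see Brunner et al., 2026), is not used.

An acyclic graph is its own condensed component graph. For $\alpha<1$, the same limit therefore applies to the weighted problem on acyclic graphs that de Melo et al. proposed as a relaxation and proved NP-hard.

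## 6 CONCLUSION

We replaced the dual bound of de Melo et al. by one that is at least as strong, still takes linear time, and has a worst-case guarantee for every adoption fraction. In polynomial time the ratio is $O(n/\log n)$. When the weights lie between 1 and a constant, the ratio falls below this order for both the LCIP and TSS.

Our results are theoretical. The linear-time bounds can be evaluated on the subgraphs of a branch-and-bound search, but we have not tested their practical effect. The gains in Theorem 4 are asymptotic.

Two questions remain. For arbitrary weights, and unless NP has subexponential-time algorithms, the best saving over $n$ lies between $\Omega(\log n)$ and $(\log n)^{O(\log\log n)}$, and its true order is open. For bounded weights, Theorem 5 does not apply, and we do not know whether every fixed power of $\log n$ can be saved.
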